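# Private LSR Retrieval at Long Horizons: The Minimax Risk Saturates at a Dimension-Dependent Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-sum-ReLU (LSR) dense associative memory retrieves a pattern by repeatedly averaging the memories within distance $r$ of its current state. Qu and Shi proved that privately releasing $T$ such steps has minimax squared error of order $T^2r^2$ in every dimension $d$, provided that the number $n$ of memories is exponential in $T$. We study long horizons in the same model: i.i.d. memories, the worst case over all laws, and fixed privacy parameters. We prove that the risk is $O(nr^2)$ for every $T$ and $d$. On the line it has exact order $(n/\log n)^{2/3}r^2$ once $T\ge(n/\log n)^{2/3}$. For $d\ge\sqrt n$ and $T\ge n$ it is $n^{1-o(1)}r^2$. Thus the universal bound has the optimal exponent, and the risk at long horizons depends on the dimension. The high-dimensional lower bound comes from a law whose samples make retrieval run a feedback controller that cancels their own sampling noise.

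## 1 Introduction

LSR dense associative memory (Hoover et al., 2025) uses a compactly supported energy. Its retrieval rule is the flat-kernel mean shift of Fukunaga and Hostetler (1975). Qu and Shi (2026) introduced differential privacy (DP) for this dynamics and proposed the BRACE mechanism. They proved a dimension-independent minimax rate $T^2r^2$ for $n\ge2^{T+2}-3$. This covers about $\log_2n$ steps and leaves open the cost of releasing the memory to which retrieval converges.

Other work concerns related questions. Comaniciu and Meer (2002) and Huang, Fu and Sidiropoulos (2018) study ascent and termination on a fixed data set. Hall, Minnotte and Zhang (2004) study the modes created by compactly supported kernels. Arias-Castro, Mason and Pelletier (2016) prove consistency for smooth densities. Bhattacharjee and Auddy (2026) obtain private mode-estimation rates under smoothness, curvature and separation assumptions. None of these results answers the following question:

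*How large can the price of privacy become when retrieval runs for as long as it needs, and is that price still independent of the dimension?*

For fixed privacy parameters and the worst case over all laws, we prove three results.

1. **A universal bound.** The risk is $O(nr^2)$, whatever the horizon and dimension.
2. **The exact level on the line.** For $d=1$ and $T\ge(n/\log n)^{2/3}$, the risk has order $(n/\log n)^{2/3}r^2$.
3. **A higher level in high dimension.** For every $\eta>0$, the risk is at least $c_\eta r^2\min\{n,T,d^2\}^{1-\eta}$.

The third result is the main one. Its construction tolerates even adversarial perturbations of its weights, of a relative size that is a small negative power of $n$.

The reduction through one rare record is due to Qu and Shi, and the ascent identity is classical. The construction also borrows three general ideas: simulating circuits in symmetric threshold networks (Orponen, 1996), storing a bit in a slowly deformed bistable well (Bennett, 1982), and the Laplacian pyramid (Burt and Adelson, 1983).

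## 2 Preliminaries and Problem Setup

Let $D=(X_1,\dots,X_n)\in(\mathbb R^d)^n$ be the memory bank, with $n\ge2$. The query $q$, radius $r$ and horizon $T\ge1$ are public. The *active set* at $z$ is $I(D,z)=\{i:\|X_i-z\|\le r\}$. Let $\Phi_D(z)$ be the mean of the active records, or $z$ if there are none. Retrieval is the iteration
$$z_0=q,\qquad z_{t+1}=\Phi_D(z_t).$$

**Definition 1 (Central DP; Dwork and Roth, 2014).** A mechanism $\mathcal M(D)=(Y_1,\dots,Y_T)$ is $(\varepsilon,\delta)$-DP if $\mathbb P\{\mathcal M(D)\in A\}\le e^\varepsilon\mathbb P\{\mathcal M(D')\in A\}+\delta$ for all measurable $A$ and all banks $D,D'$ differing in one record.

**Definition 2 (Minimax risks; Qu and Shi, 2026).** With infima over $(\varepsilon,\delta)$-DP mechanisms, suprema over all laws $P$ on $\mathbb R^d$, and $D\sim P^n$, set
$$\mathcal R^\star_T=\inf_{\mathcal M}\sup_P\mathbb E\|Y_T-z_T\|^2,\qquad
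\mathcal R^\star_{\max,T}=\inf_{\mathcal M}\sup_P\mathbb E\max_{1\le t\le T}\|Y_t-z_t\|^2 .$$

We fix $\varepsilon\ge0$ and $0\le\delta<1$. Constants in lower bounds may depend on them.

## 3 Challenges at Long Horizons: Trapping by Sampling Noise

### 3.1 Energy and Travel Distance

In this subsection take $r=1$ and $q=0$. Write
$$F(z)=\sum_i(1-\|X_i-z\|^2)_+,\quad m_t=|I(D,z_t)|,\quad v_t=z_{t+1}-z_t,\quad Z=\sup_t\|z_t\|.$$

**Proposition 1 (Ascent).** For every bank, $F(z_{t+1})\ge F(z_t)+m_t\|v_t\|^2$ and
$$\sum_{s\le t}m_s\|v_s\|^2\le m_t.\tag{1}$$
If $m_0\ge1$, then $m_t\ge1$ for all $t$. Moreover, $Z\le3(n+1)$ and $\max_{t\le T}\|z_t\|^2\le2T\log(1+n)$.

The constant output $Y_t=q$ is private, so upper bounds on travel give upper bounds on risk. The converse is the rare-record argument of Qu and Shi.

**Proposition 2 (Travel forces error).** Let $P_0$ give no mass to $\overline B(q,r)$, and let $x_*\in\overline B(q,r)$. Suppose that a bank consisting of $x_*$ and $n-1$ independent draws from $P_0$ has $\|z_T-q\|\ge L$ with probability at least $1/2$. Then
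$$\mathcal R_T^\star\ge\frac{(1-\delta)L^2}{8(e+e^\varepsilon)}.$$

### 3.2 Sampling-Induced Traps

This subsection is heuristic. With $m$ active records, sampling changes $F$ by about $\sqrt m$ per radius travelled. A slope steep enough to overcome these fluctuations makes $\sqrt m$ grow linearly with distance. Travelling $L$ radii then costs $L^3$ records, which suggests a risk near $n^{2/3}$.

To go farther, retrieval must store energy where the sample is too dense and release it where the sample is too sparse. The law is chosen before the sample, so retrieval itself must detect which case holds.

## 4 Proposed Construction: Self-Correcting Retrieval

Retrieval will move along the first axis. Some records form a circuit that measures its speed. Others form two-state cells, which the circuit uses to push or brake.

Fix an integer $K\ge30$. Asymptotic notation refers to $h\to\infty$ through powers of two. Set
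$$m=h^K,\qquad r=mh^3,\qquad T_0=m^2h^{-22}.$$
The value of $r$ is only a choice of units. Let $\lambda\in[\log m,2\log m)$ be a power of two, let $\Delta=\lambda^3$, and let $\widetilde O$ hide powers of $\lambda$. For $0\le j\le J$, where $\ell_J=mh^{-6}$, put
$$\ell_j=2^jh^3,\qquad M_j=\lambda2^{j-\lfloor j/K\rfloor},\qquad \rho_j=M_j/\ell_j\in[\lambda h^{-4},\lambda h^{-3}].$$
Finally, let $\psi(u)=u(m-u)/m$.

**Step 1: Atoms.** An *atom* has a weight $w\ge h^{-4}$, a vector *label* $a$ with $\|a\|\le h^3$, and a *profile*
$$f(x)=\frac{\omega^2-(x-x^\circ)^2}{m},\qquad x^\circ\ge0,\quad0\le\omega\le m.$$
Its records have the following form, in three orthogonal blocks of coordinates:
$$\Big(x^\circ,\ \frac{ma}{\sqrt2},\ \big(r^2-\omega^2-m^2\|a\|^2/2\big)^{1/2}e\Big).$$
The *padding* vector $e$ is one of $\lceil h^{40}w\rceil$ coordinate vectors reserved for the atom.

Give each record mass $h^{-40}$. A bank of such records is *regular* if each atom has total mass within a factor $1\pm h^{-17}$ of its weight, and no padding vector occurs more than $h$ times.

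**Step 2: Ballast.** The *ballast* consists of three families of atoms with label $0$ and weight $1/h$. They are indexed by $\alpha\in h^{-1}\mathbb Z$ and have profiles
$$\begin{aligned}
&\psi(x-\alpha),&&0\le\alpha\le6T_0,\\
&\psi(x)-\alpha,&&0\le\alpha\le m/4,\\
&\big((m-\sqrt{m\alpha})^2-(x-1)^2\big)/m,&&0\le\alpha\le(1-h^{-6})m.
\end{aligned}$$
The first family is the *track*. The other two start the motion smoothly.

**Step 3: Latches and sensors.** A *latch* at an integer site $s$, with bias $\theta\in\{-1,0,1\}$, has two atoms called $+$ and $-$. They have weight $h^{-2}$, profiles $\psi(x-s\pm\theta\lambda)$, and labels $\pm2h^{5/2}e$, where $e$ is a new coordinate vector.

A *wire* of sign $\varsigma\in\{\pm1\}$ uses another new coordinate vector $e'$. It adds $\pm h\sqrt\lambda\,e'$ to the two labels of its source, and $\pm\varsigma h\sqrt\lambda\,e'$ to those of its target.

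A latch is meant to compute $\operatorname{sign}(\theta+\sum\varsigma\cdot\text{input})$. We use constants, copies and NAND gates, the last being $\operatorname{sign}(1-u_1-u_2)$. Each latch has at most two outgoing wires.

A *sensor* is an unbiased latch without inputs, except that its $-$ atom has weight $2h^{-2}$ and profile $\psi(x-s-1)$. It is read through a copy latch.

**Step 4: Cells.** A *cell* has a level $j$, an integer site $s$, and a parameter $|\beta|\le1/4$. Its *value* is $4\beta M_j\ell_j$. Dropping the index $j$, put
$$\nu=2\ell/\Delta,\qquad\sigma^2=4\ell/M,\qquad\chi=h^{-10}+\lambda^2/\ell.$$
The cell has two *lanes*, $+$ and $-$, each with atoms $i=0,\dots,\nu-1$. Atom $0$ is the *head* of its lane. Define
$$w_i^\pm=\frac M\nu\begin{cases}1\mp\beta,&i<\nu/2,\\1\pm\beta,&i\ge\nu/2,\end{cases}
\qquad
\alpha_i^\pm=s+i\Delta+\sigma^2\sum_{l<i}w_l^\pm,$$
$$g_i^+=s+i\Delta,\qquad g_i^-=s+4\ell+i\Delta.$$
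Each lane has weight $M$, and $1.5\Delta\le\sigma^2w_i^\pm\le2.5\Delta$. Atom $(i,\pm)$ has weight $w_i^\pm$ and profile $\psi(x-\alpha_i^\pm)-\kappa(\alpha_i^\pm-s)$, where, summing over both lanes,
$$\kappa=\frac{\sum w\,[(g-s)^2-(\alpha-s)^2]}{m\sum w\,(\alpha-s)}=O(\ell/m).$$
The labels in the two lanes are $\sigma u$ and $-(1+\chi)\sigma u$, for a unit vector $u$ belonging to the cell.

For every $j\le J$ and every site $k\ell_j\le5T_0$ with $k\ge1$, place *primary* cells with values $\pm1,\pm2,\pm4,\dots,\pm M_j\ell_j$.

Recursively, give each cell with $\ell_j\ge h^5$ a *keeper*: a cell of level $j-1$, with $\beta=0$, at site $s+4.5\ell_j$. The original cell is its *parent*. The vectors $u$ of a parent and its keeper have inner product $h^{-4}$, and all other pairs are orthogonal. This Gram matrix is diagonally dominant, and we realize it using new coordinates for each chain of keepers.

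Whichever lane enters first delays the other, and the order determines the force exerted by the cell. The keeper prevents weight errors from reversing that order near the end.

**Step 5: Balance.** Subtract the weight of each cell atom from the track atom indexed by $g_i^\pm$. Subtract the weight of each latch or sensor atom from the track atom with the same profile. We call these subtracted weights *ghosts*. They total $\widetilde O(h^{-2})$ at each track atom.

**Step 6: The controller.** Cycle $k\ge0$ is the interval $[k\ell_0,(k+1)\ell_0)$. It has sensors at $k\ell_0+\Delta$ and $k\ell_0+\Delta+2$. Let $b_k=1$ if both return $+$, and $b_k=-1$ otherwise. Define
$$E_k=0\quad(k\le0),\qquad E_{k+1}=2E_k-E_{k-1}+b_k\ell_0/\lambda,\qquad p_k=(E_k-E_{k-1})/\ell_0.$$
Thus $p_k$ is the force requested in cycle $k$, and $E_k$ is its accumulated work.

Let $H(u)=(1-|u-1|)_+$ and $\varphi(u)=\frac14\int_{u-4}^uH$. The function $\varphi$ is supported on $[0,6]$. The corresponding identities for $H$ give
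$$\sum_k\varphi(u-k)=1,\qquad\sum_k(k+3)\varphi(u-k)=u,\qquad\varphi(u/2)=\sum_{k=0}^6\mu_k\varphi(u-k),$$
where $\mu=\frac14(1,2,1,0,1,2,1)$. Put
$$\widehat E_{j,k}=4E_{2^jk}-3E_{2^j(k-1)},\qquad
\gamma_{j,k}=\widehat E_{j,k}-\mathbf 1\{j<J\}\sum_l\mu_{k-2l}\widehat E_{j+1,l}.$$
Telescoping gives
$$\sum_{j,k}\gamma_{j,k}\,\varphi(U/\ell_j-k)=\sum_k\widehat E_{0,k}\,\varphi(U/\ell_0-k)=:A(U).\tag{2}$$
Each $\gamma_{j,k}$ is an integer and a fixed linear combination of $E_{2^j(k-8)},\dots,E_{2^jk}$. For $j<J$, this combination vanishes on affine sequences.

In the cycle ending at $k\ell_j$, the controller computes $\gamma_{j,k}$. Using its binary digits, it *switches on* level-$j$ primary cells at that site whose values sum to $\gamma_{j,k}$. To do this, it sends $-$ along a wire to their heads, and sends $+$ to the heads of the other level-$j$ primary cells there. If $|\gamma_{j,k}|>M_j\ell_j$, we say that an *overflow* occurs.

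The controller only needs to retain nine integers per level, each with $O(\lambda)$ bits. Each cycle therefore requires a Boolean circuit of size $\widetilde O(1)$. Place its latches after the sensors, in topological order and at spacing $\Delta$. They fit in the first half of the cycle. Wires from the previous cycle supply the stored integers. Do this for all cycles up to $5T_0$.

**Proposition 3 (Robust travel).** Let $h$ be sufficiently large in terms of $K$. Take any regular bank, add one record at the origin, and start retrieval at the origin. In each of the first $T_0$ steps, the first coordinate increases by an amount in $[1/2,4]$, and the state stays within $r/2$ of the first axis.

## 5 Theoretical Results

### 5.1 A Universal Bound

**Theorem 4.** There is an absolute constant $C$ such that, for all $n\ge2$, $d$ and $T$,
$$\mathcal R_T^\star\le\mathcal R_{\max,T}^\star\le Cr^2\min\{T\log n,\ n\}.$$

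The first term is immediate from Proposition 1. The content of the theorem is the second, which uses independence of the records.

### 5.2 Saturation on the Line

**Theorem 5.** In every dimension,
$$\mathcal R_T^\star\ge cr^2\min\{T,\ (n/\log n)^{2/3}\},$$
where $c=c(\varepsilon,\delta)>0$. If $d=1$ and $T\ge(n/\log n)^{2/3}$, then
$$\mathcal R_T^\star\asymp\mathcal R_{\max,T}^\star\asymp r^2(n/\log n)^{2/3}.$$

### 5.3 Saturation in High Dimension

**Theorem 6.** For every $\eta>0$ there is $c=c(\eta,\varepsilon,\delta)>0$ such that, for all $n\ge2$, $d$ and $T$,
$$\mathcal R_T^\star\ge cr^2\min\{n,T,d^2\}^{1-\eta}.$$

Combining the three theorems gives the following exponents.

**Corollary 1.** Fix $\tau>0$, and let $T=\lceil n^\tau\rceil$ with $n\to\infty$. Both minimax risks equal
$$r^2n^{\min\{\tau,2/3\}+o(1)}\quad\text{if }d=1,\qquad\qquad r^2n^{\min\{\tau,1\}+o(1)}\quad\text{if }d\ge\sqrt n.$$
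The exponent is the same in all dimensions if and only if $\tau\le2/3$.

**Remark.** The proofs also give results for mean shift without privacy. Over all laws, its largest root-mean-square displacement on $n$ independent points has order $r(n/\log n)^{1/3}$ on the line. It is $rn^{1/2-o(1)}$ when $d\ge\sqrt n$.

## 6 Conclusion and Limitation

The worst-case price of private LSR retrieval stops growing with the horizon, and the level at which it stops depends polynomially on the dimension. The upper bounds are attained by a mechanism that ignores the data. Polynomial improvements in the regimes of Corollary 1 therefore require a restricted class of laws or weaker privacy.

The high-dimensional bounds differ by a factor $n^{o(1)}$. We do not determine the saturation exponent for intermediate dimensions, including $d=2$, or the optimal dependence on $\varepsilon$. The hard law is artificial and needs very large $n$.

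## Appendix A. Proofs of Propositions 1 and 2

**Proposition 1.** Assume $m_0\ge1$, since otherwise nothing moves. Expanding squares about the mean gives
$$F(z_t)+m_t\|v_t\|^2=\sum_{i\in I(D,z_t)}(1-\|X_i-z_{t+1}\|^2)\le\min\{F(z_{t+1}),m_t\}.$$
Some term of the middle sum is nonnegative, so $m_{t+1}\ge1$. Telescoping proves (1).

Let $Q_t$ be the left side of (1), with $Q_{-1}=0$. Then
$$\|v_t\|^2\le\frac{2(Q_t-Q_{t-1})}{1+Q_t}\le2\log\frac{1+Q_t}{1+Q_{t-1}}.$$
Summing and applying Cauchy–Schwarz gives the bound $2T\log(1+n)$.

Let $\tau_j$ be the first time that $\|z_t\|\ge3j$. Steps have length at most one, so the records active at $\tau_j$ lie in *shell* $j$, the set $\{3j-1\le\|x\|<3j+2\}$. The shells are disjoint, which gives $Z\le3(n+1)$. ∎

**Proposition 2.** Let $\mathcal M$ have terminal risk $R$. Draw $D_0\sim P_0^n$, and replace a uniformly chosen record by $x_*$ to obtain $D_1$. Then $z_T(D_0)=q$. The bank $D_1$ is distributed as a sample from $(1-1/n)P_0+\delta_{x_*}/n$, conditioned on containing $x_*$ exactly once. That event has probability at least $1/e$.

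Condition on $\|z_T(D_1)-q\|\ge L$. By Markov's inequality, the event $\|Y_T-q\|\ge L/2$ has conditional probability at most $8R/L^2$ under $D_0$, and at least $1-8eR/L^2$ under $D_1$. Privacy gives $1-8eR/L^2\le8e^\varepsilon R/L^2+\delta$. ∎

## Appendix B. Proof of Proposition 3

### B.1 Margins and clocks

Write $z_t=(x_t,y_t/\sqrt2,z_t')$, with $z_0=0$. Let $S_t$ be the active set and $W_t$ its mass. Define the *force* $G_t=h^{-40}\sum_{S_t}f'(x_t)$, where the sum runs over records. Then
$$x_{t+1}-x_t=\frac{m}{2W_t}G_t,\qquad y_{t+1}=\frac m{W_t}h^{-40}\sum_{S_t}a.\tag{3}$$

The *margin* of a record $X$ is $(r^2-\|X-z_t\|^2)/m$. The record is active exactly when its margin is nonnegative. The extra record at the origin contributes $O(h^{-37})$ to the force and $O(mh^{-34})$ to mass-weighted sums of margins. We absorb these contributions in the errors below.

If $W_{t-1}\ge m/2$, regularity gives $\|z_t'\|_\infty\le2h^{-36}$, while $\|z_t'\|_1\le r$. Hence the margin is
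$$f(x_t)-\zeta_t+a\cdot y_t+O(h^{-33}),\qquad\zeta_t=\|y_t\|^2/(2m).\tag{4}$$
The last term comes from padding. It is the same for all records of an atom that was wholly inactive at time $t-1$, so such an atom enters as a whole.

We prove by induction on $t\le T_0$ that no overflow has occurred and
$$\tfrac12\le x_t-x_{t-1}\le4,\qquad\|y_t\|\le mh^{-6},\qquad\|y_t-y_{t-1}\|\le h.\tag{5}$$
Lemmas 1–6 are part of this induction. They are proved in order at time $t$, using (5) through time $t$ and all the lemmas at earlier times. Their implied constants do not depend on $t$.

Define the *front clock* $U$ and the *rear clock* $U^*<U$ by
$$\psi(x-\alpha)-\zeta=(U-\alpha)(\alpha-U^*)/m\qquad\text{for all }\alpha.\tag{6}$$
By (5), $\zeta\le mh^{-12}$, and $\zeta$ changes by $O(h^{-5})$ per step. Thus $U=x-O(\zeta)$ and $U^*=x-m+O(\zeta)$. Both clocks advance by $x_t-x_{t-1}+o(1)$.

Consider a cell, latch or sensor with site $s$ and scale $\ell$, taking $\ell=\ell_0$ for the last two. It is *near an edge* if one of the clocks is within $20\ell$ of $s$. There are $\widetilde O(1)$ such devices at any time.

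The label term in (4) has absolute value at most $9\ell$. By (6), a device away from the edges is either wholly active or wholly inactive, together with its ghosts. In the first case we call it *interior*. Ghost terms enter all sums with a minus sign.

### B.2 The ballast

**Lemma 1.** With nominal weights, before subtracting ghosts, the active ballast has the following properties.

1. Its mass is $m(1+O(h^{-6}))$, and mass $O(h)$ changes status per step.
2. Its force is $G_t^0+O(1/h)$, where $G_0^0=2+o(1)$ and $|G_t^0-G_{t-1}^0|=O(h^{-5})$.
3. Its sum $\sum wf(x_t)$ is a constant plus $O(h^{-18}m^2)$.

*Proof.* Put $R=\|y\|/\sqrt2$ and $\varrho=((x-1)^2+R^2)^{1/2}$. Up to $O(1/h)$, the three families have active masses
$$\big|[U^*,U]\cap[0,\infty)\big|,\qquad(\psi(x)-\zeta)_+,\qquad W^\circ=\min\{(m-\varrho)_+^2/m,\ (1-h^{-6})m\}.$$
Padding does not affect this accuracy, because the mass per unit of margin is $O(h^6)$. Part 1 follows from (5) and the identity
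$$\min(x,m)+\psi(x)_++(m-x)_+^2/m=m\qquad(x\ge0).$$

Integrating $\psi'$ shows that the track has force $(\psi(x)-\zeta)_++O(1/h)$. The total force is therefore within $O(1/h)$ of
$$G^0(x,R)=2(1-x/m)(\psi(x)-R^2/m)_+-2(x-1)W^\circ/m.$$
By (5), the trajectory lies in the convex region $0\le R\le\min\{2hx,mh^{-6}\}$. In this region $\psi(x)>R^2/m$ for $0<x\le m/2$.

Differentiation now shows that, almost everywhere in the region, the two terms of $G^0$ have gradients within $O(h^{-6})$ of those of $2x(1-x/m)_+^2$ and $-2x(1-x/m)_+^2$. Hence $G^0$ is $O(h^{-6})$-Lipschitz there. This proves part 2.

The integral version of $\sum wf(x)_+$ differs from the sum by $O(m)$ and has derivative $G^0(x,0)$. This derivative is $O(mh^{-12})$ on an initial interval of length $O(mh^{-6})$. It is $O(1)$ on the rest of $[0,m+1]$ and zero afterwards.

Finally, using the actual active set affects only atoms with $|f(x)|\le\zeta+1$. They have mass $O(mh^{-6})$, which proves part 3. ∎

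### B.3 The latches and cells

**Lemma 2.** While $s+\Delta/2\le U\le s+3\ell_0$, exactly one atom of a latch or sensor at $s$ is active. For a latch, it is the atom given by its gate. If all clock steps in cycle $k$ are at most $0.95$, then $b_k=1$. If all are at least $3.05$, then $b_k=-1$.

*Proof.* Wires contribute $O(\lambda)$ to any margin, so neither atom enters before $U=s-O(\lambda)$. By then the inputs have settled and the targets are still inactive. The correct atom has a margin advantage of at least $(2-o(1))\lambda$, so it enters alone.

Its entry raises its own margin, and lowers the other, by $(4+o(1))\ell_0$. This preserves the choice throughout the stated interval.

A sensor returns $+$ if its $+$ atom enters alone. If both atoms enter together, the heavier $-$ atom expels the other in the next step. Thus the sensor returns $+$ when the clock lands in $[s,s+1)$, up to $o(1)$ at the endpoints. Steps at most $0.95$ hit the intervals of both sensors. Steps at least $3.05$ cannot hit both. ∎

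An atom *crosses* the front when it enters, and crosses the rear when it leaves.

**Lemma 3.** At each edge, the atoms of a cell cross in order, one lane after the other. At most one of its atoms changes status in any step, possibly in part. Atom $i$ of the first and second lane crosses within $O(h^{-4}\ell+\Delta)$ of the *nominal time* $s+i\Delta$ and $s+4\ell+i\Delta$, respectively, as read on that edge's clock.

At the front, the first lane is chosen by the input wire for a primary cell, and agrees with the parent's first lane for a keeper. At the rear, the first lane is always $+$.

*Proof.* We start at the front. Let $N^\pm$ be the nominal weights that had crossed by the previous step. Equations (3), (4) and (6) give
$$\operatorname{margin}(i,\pm)=U-\alpha_i^\pm\pm\sigma^2(N^+-N^-)\pm B+O(h^{-6}\ell+\lambda^2).\tag{7}$$
Here $B=h^{-4}\sigma\sum_c\sigma_c(N_c^+-N_c^-)$, summed over the parent and keeper when they exist. In particular, $B=O(h^{-4}\ell)$.

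The same equations give two local facts. Both omit the wire and padding terms, which are $O(\lambda)$.

- **(a)** Consecutive atoms in a lane have margins differing by $(1+o(1))(\Delta+\sigma^2w_i^\pm)$.
- **(b)** In one step, a margin changes by the clock increment, plus $o(1)$, plus $\pm(1+o(1))\sigma^2$ times the change in $N^+-N^-$.

For (b), we use that $m/W$ changes by $O(h/m)$, and that the parent and keeper each change by at most one atom.

*Opening.* By (a), the first atom to enter is a head. The heads have identical profiles, and by (7) the cell's keeper is still inactive.

In a primary cell, the settled input wire gives one head an advantage of $(2-o(1))\lambda$. In a keeper, the parent has completed its first lane and less than half of its second. The term $B$ therefore favors the parent's choice by at least $ch^{-4}\ell\ge ch/2$. In both cases the required head enters alone.

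*Running a lane.* Consider the next atom $i$ to cross. Remove from its margin the wire term, the padding term and its own contribution to $y$. By (b), what remains increases at the speed of the clock. The atom cannot begin to cross until this quantity is at least $-C\lambda$, and has wholly crossed by the time it exceeds $C\lambda$.

By (a), atom $i+1$ has margin at most $-(1-o(1))\Delta$ during this period. Its margin is $-(1+o(1))\Delta$ just afterwards. Atom $i$ gains at least $1.4\Delta$ from its own weight and stays across while this lane runs. Thus atoms cross one at a time, at clock intervals $(1+o(1))\Delta$.

Each crossing in the first lane lowers the margins of the second by at least $1.4\Delta$. This exceeds the clock advance between crossings, so the second lane waits until the first is complete. It then runs in the same way, provided that it expels no atom of the first lane. Equation (7) gives the stated times.

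*Closing.* We check that no atom is expelled. Suppose that atom $i$ is the latest atom of the second lane to have begun crossing. Let $B'$ be $B$, signed in favor of the first lane. By (7),
$$U\ge s+4\ell+i\Delta+B'-O(h^{-6}\ell+\lambda^2).$$
The last atom of the first lane has the smallest margin in that lane. Applying (7) to it, and using $\sigma^2w\ge1.5\Delta$, bounds its margin below by
$$\tfrac12(\nu-1-i)\Delta+1.5\Delta+2B'-O(h^{-6}\ell+\lambda^2).\tag{8}$$
This is positive if $(\nu-1-i)\Delta\ge\ell/10$.

Otherwise $U-s\in[5.8\ell,6.1\ell]$ until the lane is complete. Any parent finished near $s+3\ell$ and contributes nothing to $B'$. If there is a keeper, its first lane is complete and its second has not begun. Then $B'\ge ch^{-4}\ell$, so (8) is positive. If there is no keeper, then $\ell<h^5$, and the term $1.5\Delta$ makes (8) positive. Once both lanes are complete, (b) keeps them across.

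*The rear.* Negate the margins, replace $U$ by $U^*$, and let $N^\pm$ count departed weight. Then (7), (a) and (b) hold again.

A wholly active cell has total mass-weighted label $-(1+o(1))\chi\sigma Mu$. This gives the $+$ head an advantage of at least $\chi\ell\ge\lambda^2$ in leaving, which dominates the wire. The parent and keeper also favor $+$ at that time. The residual label contributes only $O(\chi\ell)$, within the error in (7). The running and closing arguments, which allow partial crossings, now apply unchanged. ∎

**Lemma 4.** We have $W_t=m(1+O(h^{-6}))$, and $S_t\triangle S_{t-1}$ has mass $O(h)$. Also,
$$\|y_{t+1}\|^2=\sum_{\text{cells near an edge}}\sigma^2(N^+-N^-)^2+\widetilde O(h^{-4}M_J\ell_J),\tag{9}$$
where $N^\pm$ refer to $S_t$. Both bounds on $y$ in (5) hold at time $t+1$.

*Proof.* Interior devices have the same nominal weight as their ghosts. Devices near the edges have weight $\widetilde O(M_J)=o(mh^{-6})$, of which $o(1)$ changes status per step. Lemma 1 and regularity give the first two claims.

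Interior cells contribute $O(\sum\chi^2M\ell)=O(h^{-20}m^2)$ to $\|y\|^2$. Latches, sensors and wires contribute $O(m)$. Since
$$h^{-16}m^2\le M_J\ell_J\le\lambda h^{-15}m^2,\tag{10}$$
these terms fit within the error in (9). So do the inner products $h^{-4}$, the factors $\chi$ and $m/W_t$, and the weight errors. Equations (9) and (10) imply $\|y_{t+1}\|\le mh^{-6}$.

In one step, each device near an edge changes $y$ by $O(\sqrt h)$. The change of normalization contributes $O(h\|y_t\|/m)$. The total is $\widetilde O(\sqrt h)\le h$. ∎

### B.4 Force and energy

For a cell $c$ that is switched on, put $A_c(U)=4\beta M\ell\,\varphi((U-s)/\ell)$. For every other cell, put $A_c=0$. In the absence of overflow, (2) gives $\sum_cA_c=A$.

Let $\tau$ denote an atom's nominal time at the front, and $g$ its ghost position. Summing the weights in Step 4 gives
$$\begin{aligned}
\sum w\,[\mathbf 1\{\tau\le U\}-\mathbf 1\{g\le U\}]&=A_c'(U)+O(\rho\Delta),\\
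\sum w\,[(U-\tau)_+-(U-g)_+]&=A_c(U)+O(M\Delta).
\end{aligned}\tag{11}$$
At the rear the nominal times equal the ghost positions, so the corresponding differences vanish.

For a complete cell, $\sum w(\alpha-g)=-\frac12\sigma^2\sum w^2=O(M\Delta)$. The choice of $\kappa$ gives
$$\sum w\,[f(x)-\psi(x-g)]=-\psi'(x-s)\sum w(\alpha-g).\tag{12}$$

**Lemma 5.** Put $\xi_t=G_t-A'(U_t)$. If $j\le J$ and $0\le t-t'\le20\ell_j$, then
$$|\xi_t-\xi_{t'}|=\widetilde O\big(h^{-4/K}2^{j(1-1/K)}\big).$$

*Proof.* By Lemma 1, the ballast contributes $O(h^{-1}+h^{-5}\ell_j)$. The force due to weight errors changes by $O(h^{-16})$ per step, by Lemma 4. Latches and sensors, net of ghosts, contribute $\widetilde O(h^{-2})$. By (12), all interior cells together contribute $\widetilde O(h^{-3})$. These terms satisfy the claimed bound because $2^{j/K}\le h$.

There remain $\widetilde O(1)$ cells that are near an edge at time $t$ or $t'$. For one of level $i$, let $e_c$ be its nominal force, net of ghosts, minus $A_c'(U)$.

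We have $f'=1+O(h^{-6})$ near the front and $f'=-1+O(h^{-6})$ near the rear. Lemma 3, (11) and (12) therefore give
$$|e_c|=\widetilde O\big(\rho_i(h^{-4}\ell_i+1)\big).$$
Only $O(1)$ atoms and ghosts of the cell change status in a step, so $e_c$ changes by $\widetilde O(\rho_i)$ per step. Up to an additive $\widetilde O(h^{-3})$, its change between $t'$ and $t$ is thus $\widetilde O(\rho_i\min\{\ell_j,h^{-4}\ell_i\})$. Finally,
$$\rho_i\min\{\ell_j,h^{-4}\ell_i\}\le\rho_i\,\ell_j^{1-1/K}(h^{-4}\ell_i)^{1/K}\le2\lambda h^{-4/K}2^{j(1-1/K)}.\qquad∎$$

**Lemma 6.** Uniformly for $1\le t\le T_0$, we have $|A(U_{t-1})|=o(M_J\ell_J)$.

*Proof.* Let $V_t$ be the mass-weighted sum of the margins of $S_{t-1}$, evaluated at $z_t$. Expanding squares about the mean gives, for $s\ge1$,
$$V_{s+1}-V_s=\frac{W_s}m\|z_{s+1}-z_s\|^2+h^{-40}\sum_{S_s\triangle S_{s-1}}|\text{margin at }z_s|.$$
The padding coordinates move by $o(1)$ in norm, by regularity and Lemma 4. The first term is therefore $O(h^2)$. By (4) and (5), a record that changes status has margin $O(h^4)$. These records have mass $O(h)$. Hence, by (10),
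$$|V_t-V_1|=O(h^5T_0)=O(h^{-17}m^2)=o(M_J\ell_J).\tag{13}$$

On the other hand, (3) and (4) give
$$V_t=\sum_{\text{atoms in }S_{t-1}}wf(x_{t-1})+\frac{W_{t-1}}{2m}\|y_t\|^2+O(h^{-17}m^2),$$
where partly active atoms are counted fractionally. Lemma 1 handles the ballast. Latches, sensors and interior cells, net of ghosts, contribute $O(m)$ to the sum, by (12).

For a cell near the front, $f(x)=U-\alpha+O(h^{-6}\ell_J)$. For atom $(i,\pm)$, the difference $\alpha-\tau$ equals $\pm\sigma^2(N^+-N^-)$ just before it crosses. Expanding the square in the order of crossing gives
$$\sum_{\text{crossed}}w(U-\alpha)+\tfrac12\sigma^2(N^+-N^-)^2=\sum_{\text{crossed}}w(U-\tau)+O(M\Delta).$$
By Lemma 3, (9) and (11), this cell and its ghosts contribute $A_c(U)+\widetilde O(h^{-4}M_J\ell_J)$.

For a cell near the rear, start from (12) and subtract the departed atoms, for which $-f(x)=U^*-\alpha+O(h^{-6}\ell_J)$. The same calculation gives zero, with the same error.

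Thus $V_t$ is a constant plus $A(U_{t-1})+o(M_J\ell_J)$. Now use (13) and $A(U_0)=0$. ∎

### B.5 Closing the induction

**Speed.** Let $t_k$ be the first time that $U$ is in cycle $k$, and put $\pi_k=(p_k+\xi_{t_k})/2$. The spline in (2) reproduces affine sequences, and $|p_{k+1}-p_k|\le1/\lambda$. Consequently,
$$A'(U)=p_k+O(1/\lambda)\quad\text{in cycle }k,\qquad A(k\ell_0)=E_k+O(\ell_0).$$
By (3) and Lemma 5 with $j=0$, all steps of $x$ and $U$ in cycle $k$ equal $\pi_k+o(1)$, and
$$\pi_{k+1}-\pi_k=\frac{b_k+o(1)}{2\lambda}.$$
Lemma 1 gives $\pi_0=1+o(1)$. By Lemma 2, $\pi_k$ increases when it is at most $0.9$ and decreases when it is at least $3.1$. It therefore stays in $[0.8,3.2]$. This proves the first bound in (5) at time $t+1$.

**Overflow below the top level.** For $j<J$, we have $|\gamma_{j,k}|\le C\ell_j\operatorname{osc}(p)$, where the oscillation is over the preceding $8\cdot2^j$ cycles. We know that $p_l=2\pi_l-\xi_{t_l}$ in cycles already begun, that $p_l=0$ for $l\le0$, and that the newest value changes by only $1/\lambda$. Lemma 5 gives
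$$\operatorname{osc}(p)=O(2^{j(1-1/K)})=O(M_j/\lambda).$$
Hence $|\gamma_{j,k}|<M_j\ell_j$.

**Overflow at the top level.** Since no overflow has yet occurred, $|A'|=\widetilde O(M_J)$ so far. Every value $E_l$ in use is therefore within $\widetilde O(\ell_0M_J)$ of a value of $A$ covered by Lemma 6. Thus $|\gamma_{J,k}|\le7\max_l|E_l|=o(M_J\ell_J)$.

Together with Lemma 4, this completes the induction. The bounds on $y_t$ and $z_t'$ keep the state within $r/2$ of the axis. ∎

## Appendix C. Proof of Theorem 4

Take $r=1$ and $q=0$. By Proposition 1, it suffices to prove $\mathbb EZ^2\le Cn$.

Replace the sample by a Poisson process of intensity $nP$. It has exactly $n$ points with probability at least $1/(e\sqrt n)$, and $Z\le3(n+1)$ for such banks. It is therefore enough to show that $Z\le C\sqrt n$ outside an event of Poisson probability $n^{-3}$.

**New records cost energy.** Let $\nu_t$ count the records that are active for the first time at $t$. Put
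$$A_t=\min\{1,m_t\|v_t\|^2\},\qquad B_t=\nu_t/m_t,$$
with $0/0=0$. Condition on the records in the balls visited before time $t$. They determine $z_t$, and the new records form a Poisson process with some mean count $\Lambda$. Let $k$ be the number of old active records, and let $b$ be the sum of their displacements from $z_t$.

Suppose $t\ge1$ and $\|v_{t-1}\|\le1/2$. Every new record is then at distance between $1/2$ and $1$ from $z_t$. We claim that, conditionally,
$$\mathbb EA_t\ge\frac{c\Lambda}{k+1+\Lambda}\ge\frac c2\,\mathbb EB_t.\tag{14}$$
The second inequality follows from $B_t\le2\nu_t/(k+1+\nu_t)$ and Jensen's inequality.

For the first, let $\Xi$ be the sum of the new displacements, so that $m_tv_t=b+\Xi$. If $\Lambda\le1$, use the event $\nu_t=0$ when $\|b\|\ge1/4$, and the event $\nu_t=1$ otherwise. The chosen event has probability at least $\Lambda/e$ and gives $A_t\ge1/(16(k+1))$.

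If $\Lambda>1$, then $s^2=\mathbb E\|\Xi-\mathbb E\Xi\|^2\ge\Lambda/4$, and
$$\mathbb E\|\Xi-\mathbb E\Xi\|^4\le3s^4+s^2\le7s^4.$$
The Paley–Zygmund inequality gives $\|b+\Xi\|^2\ge\Lambda/8$ with probability at least an absolute constant. By Markov's inequality, this remains true if we also require $\nu_t\le C\Lambda$. This proves (14).

Both $A_t$ and $B_t$ lie in $[0,1]$. For small $c'>0$, the exponential of $\sum(c'B_t-A_t)$, summed over the times covered by (14), is therefore a supermartingale. By (1), at most $1+4m_\tau$ times up to $\tau$ are not covered. The maximal inequality and (1) show that, with probability at least $1-n^{-3}$,
$$\sum_{t\le\tau}B_t\le C(m_\tau+\log n)\qquad\text{for every }\tau.\tag{15}$$

**Long travel requires new records.** Fix a bank of $n$ records satisfying (15), and suppose $Z>3L$ for a positive integer $L$. Use the shells and hitting times from Appendix A, and put $\phi_i=m_{\tau_i}$.

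Choose $1\le j\le L$ to minimize $\phi_j/j^3$, and call the minimum $\theta$. Then
$$n\ge\sum_{i=1}^L\phi_i\ge\theta L^4/4.$$
It remains to prove $\theta\ge c/n$.

Let $N_i$ count the records of shell $i$ that have been active by time $\tau_j$. When one of them first becomes active, the active set has size at most $N_{i-1}+N_i+N_{i+1}$.

Call $i$ a *peak* if $N_i>0$ and $N_{i\pm1}\le2N_i$. Each peak contributes at least $1/5$ to the sum in (15). The number $g$ of peaks is therefore at most $C(\phi_j+\log n)$.

For $j/2\le i\le j$, minimality gives $N_i\ge\phi_i\ge\phi_j/8$. Starting at $i$, repeatedly move to a neighboring shell with more than twice the count. This reaches a peak $p$ in at most $\log_2(8N_p/\phi_j)$ moves. Summing over the peaks reached,
$$j/2\le\sum_p\big(1+2\log_2(8N_p/\phi_j)\big).$$

If $\phi_j\ge\log n$, bound each summand by $C(N_p/\phi_j)^{1/3}$. Hölder's inequality gives
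$$j\le Cg^{2/3}(n/\phi_j)^{1/3}\le C(n\phi_j)^{1/3},$$
so $\theta\ge c/n$. If $\phi_j<\log n$, the same sum gives $j\le C\log^2n$, and again $\theta\ge j^{-3}\ge c/n$. Hence $L\le C\sqrt n$. ∎

## Appendix D. Proof of Theorem 5

Take $r=1$. We may assume that $n$ is large. For bounded $n$, use $Z\le3(n+1)$ for the upper bound. For the lower bound, use Proposition 2 with $\|x_*-q\|=1$ and a remote point mass $P_0$.

**Monotonicity on the line.** Suppose $z_{t+1}\ge z_t$, and let $z\in[z_t,z_{t+1}]$. Records gained between $z_t$ and $z$ lie to the right of $z$, and records lost lie to its left. Hence
$$\sum_{i\in I(D,z)}(X_i-z)\ge m_t(z_{t+1}-z)\ge0.$$
The left side equals $F'(z)/2$ almost everywhere. Thus the trajectory is monotone, and $F$ is nondecreasing along the whole interval it traverses.

**Upper bound.** Take $q=0$, use the Poisson model, and consider rightward travel. The other direction is symmetric. Set
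$$a=(10^{-5}\log n)^{1/2}\ge1,\qquad L=\lceil C_1(n/\log n)^{1/3}\rceil.$$
For $1\le k\le L$, let $\mathcal A_k$ be the event that $F$ is positive and nondecreasing on $[6k-\frac12,6k+3]$. Let $\mathcal E_k\subseteq\mathcal A_k$ require in addition that
$$F(6k+3)-F(6k-\tfrac12)\le a\max\{1,F(6k-\tfrac12)\}^{1/2}.$$
Events for different $k$ depend on disjoint intervals and are independent. We claim that
$$\mathbb P(\mathcal E_k)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(\mathcal A_k^c)\ge cn^{-1/10}.\tag{16}$$

Of the intervals $[6k-1,6k]$ and $[6k,6k+1]$, take the one with larger mean count $\Lambda$, and let $y$ be its midpoint. Positivity on $\mathcal E_k$ implies $\Lambda\ge1/4$. By Markov's inequality, $\mathcal E_k$ and $F(6k)\le16\Lambda$ hold together with probability at least $3/8$. On that event,
$$F(6k+3)-F(y)\le4a\sqrt\Lambda.$$

Multiply the intensity on the chosen interval by $1+100a/\sqrt\Lambda$, by adding independent points. With probability at least $1/2$, at least $50a\sqrt\Lambda$ points are added. Each raises $F(y)$ by at least $3/4$ and leaves $F(6k+3)$ unchanged. Under the modified law, $\mathcal A_k$ therefore fails with probability at least $3/16$.

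The likelihood ratio has second moment $e^{10^4a^2}=n^{1/10}$. Cauchy–Schwarz proves (16).

Travel beyond $9L+3$ requires every $\mathcal A_k$. If at least half the indices satisfy the hypothesis of (16), this has probability at most $\exp(-cLn^{-1/10})$.

Otherwise, outside an event of probability $e^{-cL}$, at least $L/8$ of the events $\mathcal E_k$ fail. Suppose that the trajectory nevertheless passes $9L+3$. After $\lceil a\rceil$ failures we have $F\ge a^2$, and each later failure raises $\sqrt F$ by at least $a/3$.

Thus $F\ge ca^2L^2$ throughout $[6L+3,9L+3]$. This requires at least $ca^2L^3$ records, which exceeds $n$ when $C_1$ is large. Returning to $n$ records as in Appendix C gives $\mathbb EZ^2=O(L^2)$.

**Lower bound.** Work on a line in $\mathbb R^d$. Take $q=-1$ and $x_*=0$. Let $P_0$ have density $3x^2/L^3$ on $(0,L]$, where now $L=c_1(n/\log n)^{1/3}$. Put $A=3(n-1)/L^3$.

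For $0\le y\le L-1$, the expected active count is at most $2A(y+1)^2$. The expected sum of displacements is
$$A\int_0^1u\big[(y+u)^2-(y-u)_+^2\big]\,du\ge A(y+1)/4.$$
Apply Bernstein's inequality on a grid of mesh $1/n$. With high probability, each grid interval contains $O(\log n)$ records. Both sums are therefore within $C(y+1)\sqrt{A\log n}+C\log n$ of their means, simultaneously for all such $y$, with probability at least $1/2$.

For small $c_1$, it follows that
$$\Phi_D(y)-y\ge\frac1{32(y+1)},$$
with the record $x_*$ included. We have $z_1=0$, and $(z_t+1)^2$ then increases by at least $1/16$ per step until $z_t>L-1$. By monotonicity, $|z_T-q|^2\ge\min\{T/16,L^2\}$. Apply Proposition 2. ∎

## Appendix E. Proof of Theorem 6

Put $N=\min\{n,T,d^2\}$. Choose $K\ge30$ with $(2K-50)/(2K+88)\ge1-\eta$. By Theorem 5, we may assume that $N$ is large. Let $h$ be the largest power of two with $h^{2K+88}\le N$, and use the construction of Section 4.

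**The law.** Let $P_0$ choose each atom with probability $h^{40}w/(n-1)$, and then choose one of its padding vectors uniformly. The total weight is at most $7T_0$, so these probabilities sum to $o(1)$. Put the remaining probability at the point $o_*=(T_0/4,0,0)$.

Take $q=(-r,0,0)$ and $x_*=0$. Every point in the support of $P_0$ is at distance more than $r$ from $q$. When $x_*$ is present, the first step therefore moves to the origin.

Each atom has expected count at least $h^{36}$, and each padding vector has expected count at most one. There are $h^{O(1)}$ of both. By Chernoff's bound, the records drawn from the atoms form a regular bank with probability $1-o(1)$. On this event, at least nine tenths of all records equal $o_*$.

**The displacement.** Until $o_*$ becomes active, the trajectory obeys Proposition 3. Hence $o_*$ becomes active before time $T_0<T$.

Whenever $o_*$ is active, all active records are within $2r$ of it, so the next state is within $r/5$ of it. It therefore stays active forever, and
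$$\|z_T-q\|\ge T_0/4=rmh^{-25}/4.$$

**The dimension.** Each coordinate other than the first is used only by atoms whose first coordinates lie in an interval of length $m$. The atoms in any interval of length $8r$ use $O(rh^{40})=O(mh^{43})$ coordinates.

Greedily color the coordinates with $O(mh^{43})$ colors, giving distinct colors to any two that are used by atoms within $3r$ of each other along the first axis. Identify coordinates of the same color. This preserves the distance between any two records whose first coordinates differ by at most $3r$.

The distance from a record to the mean of a set depends only on their pairwise distances. An active set, together with any record within $r$ of its mean along the first axis, has extent at most $3r$ along that axis. Every other record is inactive at the next step in either embedding. By induction, all active sets and first coordinates are unchanged.

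The construction thus fits in dimension $mh^{44}\le d$. Proposition 2 gives
$$\mathcal R_T^\star\ge cr^2h^{2K-50}\ge c'r^2N^{1-\eta}.\qquad∎$$
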